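# The Price of High Order for Unfolded Linearized ADMM Dynamics on ℓ₁ Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An et al. interpret unfolded Linearized ADMM (LADMM) networks as discretizations of a Differential Equation (DE), and propose to improve them with higher-order numerical methods. We determine how well this DE can be followed for the ℓ₁–ℓ₁ model, in the limit of vanishing smoothing. Consider normalized data, unit time and state dimension $n$. Every order $p$ is attainable, but the best worst-case error constant is $n^{\Theta(p^2)}$ for $C\le p\le\sqrt n$, where $C$ is an absolute constant. Even with freely chosen steps and degrees, a piecewise polynomial trajectory of accuracy $\varepsilon\in[e^{-n},n^{-C}]$ has optimal worst-case size $\exp(\Theta(\sqrt{\ln n\,\ln(1/\varepsilon)}))$. The cause is the number of sign changes, whose maximum lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Computing the state at one given time to accuracy $2^{-n}$ is #P-hard. The lower bounds use a nonzero initial multiplier, and they hold for measurement matrices close to the identity.

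**KEYWORDS:** differential equations, unfolded LADMMs, high-order methods, lower bounds

## 1 INTRODUCTION

A standard model for recovering a sparse signal under sparse noise is

$$\min_{x\in\mathbb R^d,\ y\in\mathbb R^m}\ \alpha\|x\|_1+\|y\|_1,\quad\text{s.t. } Ax+y=b. \tag{1}$$

LADMM [2] solves Problem (1) by matrix products and soft-thresholding. Unfolding its iterations gives a network with a learned matrix $W$ and learned step sizes [3].

An et al. [1] identify such a network with the Euler method for a first-order DE, and they design a second network from the trapezoid method. Their Theorem 1 states that this raises the global order from one to two for smooth objectives. They remark that the statement nearly carries over to the ℓ₁-norm, and they leave higher orders for future work.

For Problem (1), the trajectory is analytic between the times at which a coordinate reaches or leaves zero. We call these times breakpoints. Classical order estimates apply on every step that avoids them. This raises two questions:

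1. How many breakpoints can there be?
2. How much accuracy can higher-order discretizations deliver, and at what cost?

**Our Contributions:** We answer both questions for the unsmoothed DE, whose state dimension is $n=d+2m$. The following statements concern normalized data and unit time.

- There are at most $2^{O(n\log n)}$ breakpoints for every $W$. We construct an example with $W=A$ and at least $2^{d/3}$ breakpoints (Theorem 1).
- For $e^{-n}\le\varepsilon\le n^{-C}$, the optimal worst-case size of a piecewise polynomial $\varepsilon$-approximation is $\exp(\Theta(\sqrt{\ln n\ln(1/\varepsilon)}))$. For $C\le p\le\sqrt n$, the optimal constant in an order-$p$ error bound is $n^{\Theta(p^2)}$ (Theorem 2).
- Computing a single state to accuracy $2^{-n}$ is #P-hard, even when $A$ is fixed in advance and only $b$ varies. Under the Exponential Time Hypothesis (ETH), an algorithm of large order $p$ must pay a factor $n^{\Omega(p)}$ in running time (Theorem 3).

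## 2 RELATED WORKS

**ADMMs and DEs.** Continuous limits of ADMM were derived in [4] for smooth objectives and in [5] for nonsmooth ones. The limit with a learned matrix comes from [1]. We use its equation but none of its theorems.

**High-Order Methods for Nonsmooth DEs.** Estimates for general monotone inclusions have low order; see [9] for a recent one. Higher orders are obtained by assuming piecewise smoothness or by resolving the switching events [6–8]. The resulting cost depends on the number of events. Theorem 2 includes this cost and has a matching lower bound.

**Counting Switches.** Shen and Pang [10] exclude infinitely many switches in finite time for a class of complementarity systems. Shen [11] proves uniform bounds for families of Lipschitz piecewise affine systems, with partial results for discontinuous ones. Theorem 1(a) treats a discontinuous field and gives an explicit dependence on the dimension. Its proof adapts the vector Rolle theorem of Khovanskii and Yakovenko [13].

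The closest lower bound that we know is the exponential Lasso path of Mairal and Yu [12]. That path follows the minimizer as the regularization weight varies. Our example follows one well-conditioned problem for a bounded time.

**Complexity of DEs.** Polynomial DEs with bounded solutions can be solved on a bounded interval in time polynomial in $\ln(1/\varepsilon)$ [16]. Kawamura [14] shows that Lipschitz DEs can be PSPACE-hard. We borrow from his work the use of layered integrators with decreasing amplitudes. His vector field already contains exponentially many cells in time. Ours is autonomous and given by one explicit matrix, so it must generate its own clock. Encoding a hard problem in an exponentially long optimization path is also the idea of [15].

## 3 OUR CONSTRUCTIONS FOR THE LADMM FLOW

This section gives a scheme of arbitrary order and then builds the hard instances. All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

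### 3.1 The Flow

Let $\operatorname{Sgn}$ be the subdifferential of the ℓ₁-norm. For $\alpha,\theta,\eta,\beta>0$, the *LADMM flow* is

$$\begin{cases}\theta\dot x\in-\alpha\operatorname{Sgn}(x)-W^\top\big(\lambda+\beta(Ax+y-b)\big),\\ \eta\dot y\in-\operatorname{Sgn}(y)-\big(\lambda/\beta+Ax+y-b\big),\\ \dot\lambda=\beta(Ax+y-b).\end{cases} \tag{2}$$

This is Eq. (7) of [1] for Problem (1), with its Moreau–Yosida smoothing parameters sent to zero. With $z=(x,y,\lambda)\in\mathbb R^n$, it has the form

$$\dot z\in Mz+q-\Gamma\operatorname{Sgn}(z),\qquad \Gamma=\operatorname{diag}(\gamma_i)\ge0. \tag{3}$$

We write $L=\|M\|$. We use the following standard fact [17]. For a proper closed convex $\Phi$, the inclusion $\dot z\in Mz+q-\partial\Phi(z)$ has a unique locally Lipschitz solution from each point of the domain of $\partial\Phi$.

A *breakpoint* is a time in no neighborhood of which the sign vector of $(x,y)$ is constant. Signs take values in $\{-1,0,1\}$.

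An instance is *normalized* if

$$\theta=\eta=\beta=1,\qquad \alpha\le1,\qquad \|A\|,\|W\|\le2,\qquad \|b\|_\infty,\|z(0)\|_\infty\le1 .$$

Then $L\le6$, and Grönwall's inequality gives $\|\dot z\|\le C\sqrt n$ on $[0,1]$.

A normalized instance is *plain* if $m=d$, $W=A$, $\alpha=\frac12$, $x(0)=y(0)=0$, and all absolute row and column sums of $A-I$ are at most $1/100$. Problem (1) is then easy: by the triangle inequality, its solution is $(A^{-1}b,0)$.

### 3.2 A Scheme of Every Order

Algorithm 1 is the classical Picard iteration, with the nonsmooth term kept implicit.

> **Algorithm 1** (order $p$, with $J$ steps of length $1/J$)
>
> On each step, starting from the current state $\bar z$:
> 1. Set $z^{(0)}(t)\equiv\bar z$.
> 2. For $k=0,\dots,p-1$, solve the $n$ scalar inclusions $\dot z^{(k+1)}\in Mz^{(k)}+q-\Gamma\operatorname{Sgn}(z^{(k+1)})$ with initial value $\bar z$.
> 3. Output $z^{(p)}$ on this step, and pass its end value to the next step.

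**Lemma 1 (Arbitrary order).** *On a normalized instance, the output of Algorithm 1 has at most $J(6np)^p$ polynomial pieces of degree at most $p$. Its error on $[0,1]$ is at most $C\sqrt n\,J^{-p}$.*

The scalar inclusions only require integrating polynomials and finding their roots. We next show that the factor $n^{\Theta(p)}$ is unavoidable.

### 3.3 Cascades inside the Flow

For a bounded function $f$, define Skorokhod's reflected integral [20] by

$$\mathcal R[f](s)=\max_{0\le s'\le s}\int_{s'}^s f. \tag{4}$$

It is nonnegative. Its derivative is at least $f$, and equals $f$ wherever $\mathcal R[f]>0$.

A *cascade* has variables $\xi_1,\dots,\xi_d$ with integer depths $\ell_i\ge1$. Its *forces* are $f=U\xi+a$, where $U_{ij}=0$ unless $\ell_j<\ell_i$. A *$\rho$-run* is a solution on $[0,1]$ of

$$\xi_i=\mathcal R[f_i+e_i]\qquad(1\le i\le d),$$

where the $e_i$ are arbitrary measurable functions with $|e_i|\le\rho$.

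**Lemma 2 (Embedding).** *Suppose that $H\ge4$ bounds $d$, $1/\rho$, all $|U_{ij}|$ and $|a_i|$, and all variables in all $\rho$-runs. Put $t_*=H^{-6}$. Then there is a plain instance whose flow satisfies*

$$x_i(t_*s)=t_*^{2\ell_i}\,\xi_i(s),\qquad 0\le s\le1,$$

*for some $\rho$-run $\xi$. The matrix $A$ and the point $z(0)$ do not depend on $a$.*

### 3.4 A Counter

Fix integers $B\ge2$ and $r\ge1$. Put $N=B^r$, take $0<\delta\le N^{-10}$, and let $\delta_j=40^j\delta$. Note that $\delta_r\le N^6\delta\le 1/(8N)$.

Starting from $\Pi_0=0$, introduce the following variables for $j=0,\dots,r-1$.

| Variable | Force | Depth |
|---|---|---|
| $\tau_j$ | $1-\Pi_j/\delta$ | $3j+1$ |
| $\sigma_j$ | $2\tau_j-\Pi_j$ | $3j+2$ |
| $\omega_{j,l}$, for $1\le l<B$ | $36\delta_j^2-(\sigma_j-2\varphi\tau_j+\varphi^2)$, where $\varphi=lB^{-j-1}$ | $3j+3$ |

Here $\Pi_{j+1}=\Pi_j+\delta^{-5}\sum_l\omega_{j,l}$ is an abbreviation, so there are $r(B+1)$ variables. When needed, we add $\tau_r$ by the same rule.

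The variable $\tau_j$ is a timer that is reset by the pulses $\Pi_j$, and $\sigma_j$ tracks its square. The variable $\omega_{j,l}$ emits a new pulse whenever the timer passes $\varphi$.

Let $\mathcal G_j=\{kB^{-j}:0<k<B^j\}$. The *level-$j$ windows* are the intervals $[g-\delta_j,g+\delta_j]$ with $g\in\mathcal G_j$. For $g\in\mathcal G_j\cup\{0\}$, the *level-$j$ gap after $g$* is the closure of the part of $[g,g+B^{-j}]$ outside these windows.

**Lemma 3 (Robust counting).** *In every $\delta^2$-run, all variables are at most $3$, and:*

1. *For $j\le r$, $\Pi_j$ vanishes outside the level-$j$ windows and has integral at least $1/\delta$ over each of them.*
2. *For $j\le r$, we have $|\tau_j(s)-(s-g)|\le3\delta_j$ on the level-$j$ gap after $g$.*
3. *For $j<r$ and $g\in\mathcal G_j\cup\{0\}$, $\omega_{j,l}$ reaches $\delta^3$ in the level-$(j+1)$ window around $g+lB^{-j-1}$.*

Reflection makes the pulses exactly zero between windows, so the large gains do not amplify the perturbations. Each level therefore costs only a factor $N^{O(1)}$ in amplitude. This is what makes Theorem 2 tight.

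## 4 COMPLEXITY ANALYSIS

**Proof sketch:** Lemmas 2 and 3 give about $B^r$ pulses of height $B^{-O(r^2)}$ in dimension $O(rB)$. Taking $B=2$ yields exponentially many breakpoints, and taking $B\approx\sqrt n$ matches Algorithm 1. Evaluating a Boolean formula at each tick of the counter gives the hardness results.

**Theorem 1 (Number of breakpoints).**

*(a) For all data, parameters and initial points, the flow (2) has at most $(1+LT)(8n)^{4n}$ breakpoints in $(0,T)$.*

*(b) For every positive multiple $d$ of $3$, some plain instance has at least $2^{d/3}$ breakpoints in $(0,1)$.*

Theorem 1 answers Question 1 up to a logarithmic factor in the exponent. The number of steps that meet a breakpoint is bounded independently of the step size, but it can be exponential in the dimension.

For Question 2, define the *size* of a piecewise polynomial curve as the sum of $(\text{degree}+1)$ over its pieces. The curve may be discontinuous. Its *error* is its supremum distance from $z$ on $[0,1]$. For example, a $K$-step scheme with interpolation of degree $p$ has size at most $K(p+1)$, however its steps and coefficients were chosen or learned.

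Over all normalized instances of dimension at most $n$, where $n\ge3$, define:

- $S(n,\varepsilon)$, the least size that always suffices for error at most $\varepsilon$;
- $C_p(n)$, the least constant such that, for every $K\ge1$, $K$ pieces of degree at most $p$ always suffice for error at most $C_p(n)K^{-p}$.

**Theorem 2 (The price of accuracy).** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If $e^{-n}\le\varepsilon\le n^{-C}$, then*

$$\exp\Big(c\sqrt{\ln n\,\ln(1/\varepsilon)}\Big)\le S(n,\varepsilon)\le\exp\Big(C\sqrt{\ln n\,\ln(1/\varepsilon)}\Big).$$

*(b) If $C\le p\le\sqrt n$, then $n^{cp^2}\le C_p(n)\le n^{Cp^2}$.*

*Both lower bounds hold on plain instances.*

Without the ℓ₁ terms, a single Taylor polynomial of degree $O(\ln(n/\varepsilon))$ would suffice. With them, no bound polynomial in $n$ and $\ln(1/\varepsilon)$ is possible.

A network may only be asked for its last output. The next theorem covers that case. ETH [18] asserts that, for some $s_0>0$, 3-SAT with $v$ variables cannot be decided in time $2^{s_0v}\operatorname{poly}(v)$.

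**Theorem 3 (Hardness of one state).**

*(a) There is a polynomial-time constructible sequence of rational triples $(A,z(0),t_*)$, with $t_*\le1$, for which the following task on plain instances is #P-hard: given a member of the sequence and a rational $b$, compute $x(t_*)$ within $2^{-n}$.*

*(b) Assume ETH. There is $c_0>0$ such that, for every sufficiently large fixed $p$, no algorithm computes $x(t)$ within $\varepsilon$ for all rational plain instances and $t\le1$ in time $n^{c_0p}\varepsilon^{-1/p}\operatorname{poly}(\mathsf{b})$. Here $\mathsf b$ is the largest bit length of an input number.*

In part (a), the matrix is known before $b$ is given. Hence no family of ReLU or soft-thresholding networks of polynomial size and weight bit length reaches this accuracy, however it is trained, unless $\mathrm P^{\#\mathrm P}\subseteq\mathrm{P/poly}$.

**Remark (Smoothing).** Let $z_\mu$ solve the smoothed DE of [1] for a normalized instance, with smoothing parameter $\mu$. If $g\in\gamma\operatorname{Sgn}(u)$ and $g'$ is the smoothed gradient at $u'$, then $g'\in\gamma\operatorname{Sgn}(u'-\mu g')$. Monotonicity gives $(g-g')(u-u')\ge-\mu\gamma^2/4$. Grönwall's inequality then yields $\|z_\mu-z\|\le C\sqrt{\mu n}$ on $[0,1]$. So an $\varepsilon/2$-approximation of $z_\mu$ is an $\varepsilon$-approximation of $z$ when $\mu\le c\varepsilon^2/n$, and our accuracy lower bounds transfer in this range.

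## 5 CONCLUSIONS AND FUTURE WORK

Higher-order methods can follow the ℓ₁ LADMM flow at any algebraic rate. Their worst-case cost is given by Theorem 2, up to constants in the exponent.

These results concern tracking the DE, not the reconstruction quality of a trained network. The constants are large, so the lower bounds on order are asymptotic and say nothing specific about orders two to four. We leave open whether the examples can start from $\lambda(0)=0$, and whether the maximum number of breakpoints is $2^{\Theta(n)}$.

## APPENDIX

Differential relations hold almost everywhere. We twice use the following observation.

**Scalar observation.** A solution of $\dot\zeta\in u-\gamma\operatorname{Sgn}(\zeta)$, with $\gamma\ge0$, satisfies

$$\dot\zeta=(u-\gamma)\mathbf 1_{\zeta>0}+(u+\gamma)\mathbf 1_{\zeta<0}. \tag{5}$$

If $u-\gamma$ has constant sign on an interval, then $\mathbf 1_{\zeta>0}$ changes at most once there. Indeed, $\zeta$ is increasing if $u-\gamma>0$, and $\max(\zeta,0)$ is nonincreasing if $u-\gamma\le0$. The same holds for $u+\gamma$ and $\mathbf 1_{\zeta<0}$.

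### A. Proof of Lemma 1

Suppose that $z^{(k)}$ is a polynomial of degree at most $k$ on some interval. For each $i$, the polynomials $(Mz^{(k)}+q)_i\pm\gamma_i$ have at most $2k$ isolated roots in total. By the scalar observation, $z_i^{(k+1)}$ has at most $3(2k+1)$ polynomial pieces there, each of degree at most $k+1$. Each iteration therefore multiplies the number of pieces by at most $3n(2k+1)\le6np$.

Let $V=C\sqrt n$ bound $\|\dot z\|$. Measure $t$ from the start of a step, let $\bar E$ be the error at that start, and put $E_k=\|z^{(k)}-z\|$. Then $E_0(t)\le\bar E+Vt$. Monotonicity of $\Gamma\operatorname{Sgn}$ gives $E_{k+1}(t)\le\bar E+L\int_0^tE_k$. Hence

$$E_p(t)\le e^{Lt}\bar E+\frac{VL^pt^{p+1}}{(p+1)!}.$$

Summing over the $J$ steps bounds the error by $e^{2L}VJ^{-p}$. ∎

### B. Proof of Lemma 2

Let $G=\operatorname{diag}(t_*^{2\ell_i})$, and set

$$E=t_*^{-1}GUG^{-1},\qquad A=I-E,\qquad b=t_*^{-1}Ga,\qquad \lambda(0)=-\tfrac12A^{-\top}\mathbf 1 .$$

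All entries of $E$ and $b$ are at most $t_*H$ in absolute value. The absolute row and column sums of $E$ are thus at most $H^{-4}$, and $\|\lambda(0)\|_\infty\le0.51$. With $W=A$, $\alpha=\frac12$ and $x(0)=y(0)=0$, this is a plain instance.

Let $\mathcal N$ be the normal cone of the nonnegative orthant. Consider the auxiliary system

$$\dot x\in-\mathcal N(x)-A^\top\big(\lambda-\lambda(0)+Ax-b\big),\qquad\dot\lambda=Ax-b. \tag{6}$$

Write $x(t_*s)=G\xi(s)$ and $f=U\xi+a$. Then $Ax-b=-t_*^{-1}G(f-t_*\xi)$, and therefore

$$\lambda-\lambda(0)+Ax-b=-t_*^{-1}G\psi,\qquad \psi=(f-t_*\xi)+t_*\int_0^s(f-t_*\xi).$$

So (6) says that $\xi_i=\mathcal R[f_i+e_i]$, where $f+e=G^{-1}A^\top G\psi$. Explicitly,

$$e=-t_*\xi+t_*\int_0^s(f-t_*\xi)-t_*^{-1}G^{-2}U^\top G^2\psi .$$

The entries of $t_*^{-1}G^{-2}U^\top G^2$ are at most $t_*^3H$ in absolute value. As long as $\|\xi\|_\infty\le2H$, we have $\|f-t_*\xi\|_\infty\le3H^3$ and $\|\psi\|_\infty\le6H^3$. Consequently

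$$\|e\|_\infty\le2t_*H+3t_*H^3+6t_*^3H^5\le1/H\le\rho .$$

Up to any such time, $\xi$ is the initial part of a $\rho$-run, since we may continue it with $e=0$. Thus $\|\xi\|_\infty\le H$ there. By continuity, $\xi$ is a $\rho$-run on all of $[0,1]$.

It remains to check that $(x,0,\lambda)$ solves (2) on $[0,t_*]$. We have $-A^\top\lambda(0)=\frac12\mathbf 1$. The set $\frac12(1-\operatorname{Sgn}(x_i))$ is $\{0\}$ for $x_i>0$ and $[0,1]$ for $x_i=0$. The reaction that (6) requires at $x_i=0$ is nonnegative and at most $t_*|f_i+e_i|\le1$. Hence the first line of (2) holds. The second holds because

$$\|\lambda+Ax-b\|_\infty\le0.51+6t_*H^3<1.$$

Uniqueness finishes the proof. ∎

### C. Proof of Lemma 3

Part 1 is trivial for $j=0$. Assume it for some $j$. Drop this index, and write $\Delta=\delta_j$ and $\rho=\delta^2$. Formula (4) gives $\tau\le1+\rho\le2$. The perturbed force of $\sigma$ is therefore at most $3-\Pi$, and $\sigma\le3$.

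*Step 1: resets.* Let $s_1=g+\Delta$ be the end of a window. Once an amount $3$ of the integral of $\Pi$ has passed within this window, starting points before the window contribute negatively to (4) for $\tau$. From then until $s_1$, we have $\tau\le2\Delta(1+\rho)\le3\Delta$.

Now consider a starting point $s'$ in formula (4) for $\sigma(s_1)$. If $\int_{s'}^{s_1}\Pi\ge3$, its contribution is nonpositive. Otherwise $s'$ lies in the window, and at least $1/\delta-3\ge3$ of the integral has already passed. Its contribution is then at most $2\Delta(6\Delta+\rho)$. Hence

$$\tau(s_1)\le3\Delta,\qquad\sigma(s_1)\le13\Delta^2 .$$

For the first gap we take $s_1=0$, where both variables vanish.

*Step 2: gaps.* On the gap that begins at $s_1$, we have $|\dot\tau-1|\le\rho$. This proves part 2. Moreover,

$$\sigma(s)\le13\Delta^2+\int_{s_1}^s2\tau+\rho,\qquad \tau(s)^2\ge\int_{s_1}^s2\tau-4\rho .$$

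So $\sigma-\tau^2\le18\Delta^2$ on gaps.

*Step 3: a bound at all times.* We claim that $\sigma-\tau^2\ge-6\Delta^2$. This is clear when $\tau(s)\le\delta$. Otherwise, let $s'$ be the last time before $s$ with $\tau(s')=\delta$. On $(s',s)$,

$$\frac{d}{ds}\tau^2\le2\tau-\frac{2\tau\Pi}{\delta}+4\rho\le2\tau-\Pi+4\rho\le\dot\sigma+5\rho .$$

Integration gives $\tau(s)^2\le\sigma(s)+6\delta^2$.

*Step 4: new pulses.* The perturbed force of $\omega_{j,l}$ is

$$F=36\Delta^2-(\tau-\varphi)^2-(\sigma-\tau^2)+e .$$

By Step 3, $F\le43\Delta^2-(\tau-\varphi)^2$ at all times. In particular, $\omega_{j,l}\le1$.

A time at distance at least $13\Delta$ from $\mathcal G_{j+1}$ lies in a level-$j$ gap and has $|\tau-\varphi|\ge10\Delta$. There $F\le-57\Delta^2$. So whatever $\omega_{j,l}$ gains within $13\Delta$ of a grid point is lost during the following $26\Delta$. It therefore vanishes outside the level-$(j+1)$ windows, whose radius is $40\Delta$.

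If $|s-g-\varphi|\le\Delta$, then $|\tau-\varphi|\le4\Delta$, and Step 2 gives

$$F\ge(36-16-18-1)\Delta^2=\Delta^2.$$

On this interval, $\omega_{j,l}$ reaches $2\Delta^3$ and has integral at least $2\Delta^4$. This proves part 3. It also gives $\Pi_{j+1}$ an integral of at least $1/\delta$ around each point of $\mathcal G_{j+1}\setminus\mathcal G_j$. Around the points of $\mathcal G_j$, the term $\Pi_j$ supplies this integral. Part 1 follows for $j+1$.

For $j=r$, only the statements about $\tau$ in Steps 1 and 2 are needed. ∎

### D. Proof of Theorem 1

**Part (b).** Take $B=2$, $r=d/3$ and $\delta=N^{-10}$. Apply Lemma 2 with $\rho=\delta^2$ and $H=\delta^{-6}$. In each of the $2^r-1$ level-$r$ windows, some $\omega_{j,l}$ leaves zero and returns to it. This gives at least $2(2^r-1)\ge2^r$ breakpoints.

**Part (a).** For a nonvanishing Lipschitz curve $w$ on a compact interval $I$, let $\operatorname{rot}(w)$ be the length of $\hat w=w/\|w\|$. The next lemma is a perturbed form of the vector Rolle theorem [13].

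**Lemma 4.** *If $w,v$ are nonvanishing Lipschitz curves with $\|\dot w-v\|\le\Lambda\|w\|$, then*

$$\operatorname{rot}(w)\le\operatorname{rot}(v)+\pi+2\Lambda|I|.$$

*Proof.* Let $\phi\in[0,\pi]$ be the angle between $w$ and $v$. The velocity of $\hat w$ is a sum of two terms. The first has length $\kappa=\|v\|\sin\phi/\|w\|$ and points along the shortest arc toward $\hat v$. The second has length at most $\Lambda$. Thus

$$\dot\phi\le-\kappa+\Lambda+\|\dot{\hat v}\|$$

where $0<\phi<\pi$. The inequality also holds almost everywhere on $\{\phi\in\{0,\pi\}\}$, where $\dot\phi=\kappa=0$. Hence $\|\dot{\hat w}\|\le\|\dot{\hat v}\|-\dot\phi+2\Lambda$, and we integrate. ∎

**Lemma 5.** *Let $|I|\le2^{-n}$, let $z:I\to\mathbb R^n$ be Lipschitz, and let $u=Pz+u_*$ have $k$ components, where $1\le k\le2n$. Suppose that*

$$\dot z=\tilde Mz+\tilde q+e,\qquad\|\tilde M\|\le1,\qquad\|P\|\le\sqrt2,\qquad\|e\|\le\|u\|,$$

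*with $P,u_*,\tilde M,\tilde q$ constant. Then $I$ can be cut into at most $20n^2$ intervals, in the interior of each of which some component of $u$ has constant sign.*

*Proof.* Put $u_0=u$ and $u_l=P\tilde M^{l-1}(\tilde Mz+\tilde q)$ for $l\ge1$. Then

$$\dot u_l=u_{l+1}+P\tilde M^le .$$

The Cayley–Hamilton theorem gives $\|u_{n+1}\|\le2^n\max_{1\le l\le n}\|u_l\|$. For $\epsilon\ge0$ and $0\le l\le n$, define

$$w_l=(u_l,u_{l-1},\dots,u_0,0,\dots,0;\ \epsilon)\in\mathbb R^{k(n+1)+1}.$$

With $\Lambda=3\cdot2^n$, these relations imply

$$\|\dot w_l-w_{l+1}\|\le\Lambda\|w_l\|\quad(l<n),\qquad\|\dot w_n\|\le\Lambda\|w_n\| .$$

If $u$ vanishes on a subinterval, so does every $u_l$. The last inequality, with $\epsilon=0$, then forces $u\equiv0$ on $I$, and we are done. Assume that this does not happen.

For $\epsilon>0$ we have $\operatorname{rot}(w_n)\le3$. Lemma 4 gives $\operatorname{rot}(w_0)\le3+n(\pi+6)\le13n$.

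Call a nondegenerate closed interval *mixed* if every component of $u$ has a zero in it. Such an interval contains a point where $u\ne0$. At that point, some component of $u/\|u\|$ has modulus at least $k^{-1/2}$. So the interval contributes at least $k^{-1/2}-o(1)$ to $\operatorname{rot}(w_0)$ as $\epsilon\to0$. Any family of mixed intervals with disjoint interiors therefore has at most $13n\sqrt{2n}\le19n^2$ members.

Let $t_0$ be the left end of $I$. Given $t_j$, let $t_{j+1}$ be the largest $t\in I$ such that some component has no zero in $(t_j,t)$. Unless $t_j$ is the right end, we have $t_{j+1}>t_j$; otherwise there would be infinitely many disjoint mixed intervals. Every interval $[t_j,t_{j+1}]$ that does not reach the right end is mixed. The claim follows. ∎

Split $[0,T]$ into at most $2^n(1+LT)$ equal intervals. Rescale time so that each has length $2^{-n}$ and $\|M\|\le1$. By (5), $\dot z$ is a sum of $2n$ terms, each an affine function $(Mz+q)_i\mp\gamma_i$ times an indicator.

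Call a term *settled* on an open interval if its indicator is constant there. Let $u$ collect the affine functions of the unsettled terms. At most one indicator per coordinate is on. Hence the settled terms sum to $\tilde Mz+\tilde q$, where $\tilde M$ is $M$ with some rows replaced by zero. The unsettled terms sum to a vector of norm at most $\|u\|$. Each row of $M$ occurs at most twice in $u$, so Lemma 5 applies.

On each resulting piece, the scalar observation shows that one further cut settles one more term. Thus settling a term multiplies the number of intervals by at most $40n^2$. After at most $2n$ rounds, all signs are constant. The total number of intervals is at most

$$2^n(1+LT)(40n^2)^{2n}\le(1+LT)(8n)^{4n}.\qquad∎$$

### E. Proof of Theorem 2

**Upper bounds.** For (a), apply Lemma 1 with

$$p=\Big\lceil\sqrt{\ln(1/\varepsilon)/\ln n}\,\Big\rceil\le n,\qquad J=\big\lceil(C\sqrt n/\varepsilon)^{1/p}\big\rceil .$$

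The logarithm of the size is $O(p\ln n+p^{-1}\ln(1/\varepsilon))$, as required.

For (b), put $K_0=(6np)^p$. If $K\ge K_0$, use $J=\lfloor K/K_0\rfloor$. Otherwise use the constant curve $z(0)$. In both cases the error is at most $C\sqrt n\,(2K_0/K)^p\le n^{O(p^2)}K^{-p}$.

**Lower bounds.** Embed the counter with $\delta=N^{-10}$, $\rho=\delta^2$ and $H=\delta^{-6}$. The state dimension is $3r(B+1)$, and $t_*=N^{-360}$.

By Lemma 3, the coordinate that represents $\omega_{r-1,1}$ reaches the height

$$h_*=t_*^{6r}\delta^3>2B^{-2200r^2}$$

in each of $B^{r-1}$ disjoint windows. It takes the value zero before, between and after them.

Consider any approximation with error at most $B^{-2200r^2}$. This coordinate of the approximation, minus $h_*/2$, alternates strictly in sign at $2B^{r-1}+1$ points. A polynomial piece of degree $k$ contains at most $k+1$ of these points. Therefore

$$\text{error}\le B^{-2200r^2}\quad\Longrightarrow\quad\text{size}>2B^{r-1}. \tag{7}$$

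Take $B=\lfloor\sqrt n\rfloor$.

For (a), let $r=\lfloor\sqrt{\ln(1/\varepsilon)/(1100\ln n)}\rfloor$. The assumptions on $\varepsilon$, with $C$ large, give $r\ge2$ and $3r(B+1)\le n$. Also $\varepsilon\le B^{-2200r^2}$. So (7) yields $S(n,\varepsilon)\ge B^{r/2}$, which is the claimed bound.

For (b), let $r=\lfloor p/10^4\rfloor$, which is at least $4$ when $C$ is large. Again $3r(B+1)\le n$. With $K=B^{r-2}$ we have $K(p+1)\le2B^{r-1}$, since $p\le B$. So (7) gives

$$C_p(n)\ge B^{p(r-2)-2200r^2}\ge B^{pr/4}\ge n^{cp^2}.\qquad∎$$

### F. Proof of Theorem 3

Take a 3-CNF formula with $v=r\log_2B$ variables, where $B$ is a power of two. Then $N=2^v$. Identify each assignment with a digit string $(l_0,\dots,l_{r-1})$ in base $B$, and with the time $g=\sum_jl_jB^{-j-1}$.

Use the counter, including $\tau_r$, and put $D_j=B^{j+1}(\tau_j-\tau_{j+1})$. By Lemma 3, on the level-$r$ gap after $g$,

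$$\Pi_r=0,\qquad|D_j-l_j|\le6N\delta_r . \tag{8}$$

We add the following variables in four further layers.

| Variable | Force | Ideal value at time $g+t$ |
|---|---|---|
| $\zeta_1$ | $1-\Pi_r$ | $t$ |
| $\nu_{j,l}$, for $-1\le l\le B$ | $D_j-l-\Pi_r$ | $(l_j-l)_+\,t$ |
| $\zeta_2$ | $\zeta_1-\Pi_r$ | $t^2/2$ |
| $\kappa_Q$ | $\zeta_1-Y_Q-a_Q-\Pi_r$ | $t^2/2$ if $Q$ is a violated clause of the formula, else $0$ |
| $\chi$ | $\zeta_2-\sum_Q\kappa_Q-\Pi_r$ | $t^3/6$ if the assignment is satisfying, else $0$ |
| $o$ | $\chi$ | (never reset) |

Here $Q$ ranges over all $(2v)^3\le N^3$ triples of literals. We set $a_Q=0$ if $Q$ belongs to the formula, and $a_Q=1$ otherwise. To define $Y_Q$, put

$$I_{j,l}=\nu_{j,l-1}-2\nu_{j,l}+\nu_{j,l+1}\qquad(0\le l<B).$$

Its ideal value is $t\,\mathbf 1_{l_j=l}$. For a literal whose variable belongs to digit $j$, sum $I_{j,l}$ over the values $l$ that make the literal true. Then $Y_Q$ is the total of these sums over the three literals of $Q$.

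The ideal values are obtained by starting from zero at time $g$, with $D_j=l_j$, $\Pi_r=0$ and no perturbation. They follow directly from (4) for $0\le t\le1/N$.

*Error estimate.* Consider any $\delta^2$-run. The exponents in $N^{O(1)}$ below are absolute and independent of $\delta$.

Apart from the nonpositive term $-\Pi_r$, each new force has coefficients of total absolute value $N^{O(1)}$. There are only four new layers. So all new variables, and all new forces without that term, are bounded by $N^{O(1)}$.

When $1/\delta$ exceeds this bound by at least one, part 1 of Lemma 3 and formula (4) show that each window resets every new variable except $o$. Their values at the start of a gap are then at most $\delta_rN^{O(1)}$, and so are the ideal values.

On an interval of length at most one, two reflected integrals differ by at most their initial difference plus the largest difference of their forces. Using (8) layer by layer, we find that $\chi$ is within $\delta_rN^{O(1)}$ of its ideal value on every gap. The windows have total length at most $2N\delta_r$, and $\delta_r\le N^6\delta$. Hence, if $Z$ is the number of satisfying assignments,

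$$\Big|o(1)-\frac{Z}{24N^4}\Big|\le\delta N^{O(1)} .$$

Choose $\delta=N^{-C_1}$, with $C_1$ a sufficiently large absolute integer, so that the right side is at most $1/(100N^4)$.

*The reduction.* Apply Lemma 2 with $H=\delta^{-6}$. The variable $o$ has depth $3r+5$. So $Z$ is determined by any approximation of $x(t_*)$ within

$$\varepsilon=\frac{t_*^{6r+10}}{100N^4}\ge2^{-C_2vr},$$

where $C_2$ is absolute. The dimension is $n=\Theta(rB+v^3)$. All data are rational with $\operatorname{poly}(v)$ bits, because $A^{-1}=\sum_{k<3r+5}E^k$. They can be constructed in time polynomial in $n$. The formula enters only through the offsets $a_Q$, and hence only through $b$.

**Part (a).** Take $B=2$ and $r=v$. Then $n=\Theta(v^3)$, so $\varepsilon\ge2^{-n}$ for large $v$. Counting the satisfying assignments of a 3-CNF formula is #P-complete [19], which proves the claim.

**Part (b).** Put $c_0=s_0^2/(16C_2)$ and $r=\lceil s_0p/(4C_2)\rceil$. Pad $v$ to a multiple of $r$, and take $B=2^{v/r}$. For large $p$, the assumed algorithm would determine $Z$ in time

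$$2^{v(c_0p/r+C_2r/p)}\operatorname{poly}(v)\le2^{3s_0v/4}\operatorname{poly}(v).$$

Constructing the instance takes time $2^{O(v/r)}\operatorname{poly}(v)$, which satisfies the same bound for large $p$. This contradicts ETH. ∎
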